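# Instance-Optimal Anytime-Valid LLM Leaderboards via Tangent-Factor $e$-Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A leaderboard that is updated over repeated runs of a fixed benchmark should never report a false advantage, and should report true ones quickly. Gao et al. (2026) meet the first requirement with BB-EDGE, which controls the anytime family-wise error rate (FWER). We propose TF-EDGE, which meets both. It controls the FWER under weaker assumptions and, for the published BB-EDGE configuration, reports every BB-EDGE edge on every sample path. Let $K$ be the Kullback–Leibler distance from the law of one run to the null of a given edge. No valid procedure certifies that edge in fewer than $\log(1/\alpha)/K$ runs on average. TF-EDGE needs at most $n+O(1+\sqrt n)$, where, for $L$ models and blocks of comparable size, $nK$ is $\log(L^2/\alpha)$ plus an iterated-logarithm term. The bound is nonasymptotic, holds for every score distribution, and involves the number of blocks only through that term. We also prove that no valid procedure can improve the order $\sqrt n$ of the remainder.

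## 1 Introduction

Scores of large language models (LLMs) change from one benchmark run to the next, and each run is expensive. An evaluator therefore wants to inspect the leaderboard after every run and stop once the comparisons of interest are settled.

Gao et al. (2026) formalize this task. They split the benchmark into $M$ independent blocks, build an empirical-Bernstein $e$-process for each ordered pair of models, and apply $e$-Holm. Their main theorem (their Theorem 1) bounds by $\alpha$ the probability of ever reporting a false edge. It gives no bound on the time needed to report a true edge. Their separate power result gives eventual certification, provided that some stake in a fixed grid has positive growth.

General sequential theory identifies the best certification time for a fixed distribution as $\alpha\to0$. Leaderboards are far from that limit, because they have many blocks and few runs. Learning one bet per block with a standard regret bound adds a term of order $M\log r$ to the log-evidence required after $r$ runs. In the MMLU-Pro study of Gao et al., $M=12{,}032$ and $r\le20$, while the Bonferroni log-threshold is about $7.5$.

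In this paper we remove this cost. The key estimate charges each block for learning *in proportion to the information that the block contributes*. The total charge is then $O(\sqrt r)$ runs, however many blocks there are.

We make three contributions.

1. **A stronger validity theorem.** TF-EDGE controls the anytime FWER under drifting block means and negative dependence between blocks. Its graph contains that of BB-EDGE, at the same level whenever the BB-EDGE grid includes the zero stake (Theorem 1).
2. **Optimal certification time.** We bound the expected certification time with the exact leading constant, uniformly over score distributions, and with only iterated-logarithmic dependence on $M$ for comparable block sizes (Theorem 2). The square-root remainder is unavoidable (Theorem 3).
3. **Strict improvement.** The published BB-EDGE can be slower by a factor of order $\sqrt M/\log\log M$. On a second instance, every tuning of BB-EDGE is asymptotically at least three times slower (Proposition 2).

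## 2 Related Work

**Anytime-Valid Leaderboards.** We use the setting and the weight-proportional stakes of Gao et al. (2026), and the $e$-Holm procedure of Vovk and Wang (2021) and Hartog and Lei (2025). Khosravi and Huo (2026) sharpen the multiplicity correction by testing weak orders. They treat i.i.d. items, or one fixed score table revealed in random order. Their closure accepts any pairwise $e$-processes in a common filtration, so it can be combined with ours.

**Stratified Inference.** Turner and Grünwald (2023), Spertus et al. (2024) and Hait (2026) study sequential inference across strata. The closest is Spertus et al., who write a weighted-mean null as a union of intersection nulls and multiply stratumwise betting supermartingales. We know of no earlier stopping-time bound for this null that has the exact constant and avoids a separate additive charge for each stratum.

**Log-Optimal Betting.** For stakes below one, our one-block factor reparametrizes that of Mineiro (2022), who also proved that it dominates the empirical-Bernstein factor. Proposition 1 is a product version of the duality of Honda and Takemura (2010), and identifies a numeraire in the sense of Larsson et al. (2025). Fitting bets by empirical log-wealth follows Waudby-Smith and Ramdas (2024), and discrete mixtures over stakes follow Howard et al. (2021).

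The lower bound $\log(1/\alpha)/K$ is classical. Agrawal et al. (2025), Waudby-Smith et al. (2025) and Degenne and Serré (2026) attain such bounds in general settings, for a fixed alternative as $\alpha\to0$. What is new here is the uniform finite-sample upper bound, the learning estimate behind it (Lemma 3), and the second-order lower bound.

## 3 Statistical Framework

**Sequential Evaluation.** There are $L\ge2$ models and $N$ items. Replicate $r$ yields a panel of scores $S^{(\ell)}_{i,r}\in[0,1]$, and $\mathcal F_r$ is the information after $r$ replicates. The items are partitioned into blocks $C_1,\dots,C_M$, with weights $w_m=|C_m|/N$ and $w_\star=\max_m w_m$. We condition throughout on the benchmark, the protocol and all design choices.

**Certified Edges.** Let $\theta_\ell$ be the expected benchmark-average score of model $\ell$, and fix a margin $\tau\in[0,1)$. There are $H=L(L-1)$ directions. The direction $e=(a\to b)$ is a *true edge* if $\theta_a-\theta_b>\tau$, and *null* otherwise. Put
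$$Y_{e,m,r}=\frac1{|C_m|}\sum_{i\in C_m}\frac{S^{(a)}_{i,r}-S^{(b)}_{i,r}+1}{2},\qquad \mu_0=\frac{1+\tau}2 .$$
Then $e$ is null exactly when $\sum_m w_m\mathbb E Y_{e,m,r}\le\mu_0$. We write $Y_{e,r}=(Y_{e,m,r})_{m\le M}$.

**Validity and Certification Time.** Let $\mathcal P$ be the set of panel laws with independent blocks. A procedure reports adapted edge sets $\mathcal E_r$, and may use all scores and independent randomization. It is *valid* if, for i.i.d. panels from any $P\in\mathcal P$, it ever reports a null direction with probability at most $\alpha$. Define
$$T_e=\inf\{r:e\in\mathcal E_r\},\qquad K_e(P)=\inf\{\mathrm{KL}(P\|Q):Q\in\mathcal P,\ e\text{ is null under }Q\}.$$

**The BB-EDGE Procedure.** BB-EDGE has a finite grid of stakes $\lambda_g\in[0,1)$, mixture weights $\rho_g$, and predictable $\widehat Y_{e,m,r}\in[0,1]$. With $u_{g,m}=\lambda_gw_m/w_\star$ and $\psi_E(u)=-\log(1-u)-u$, its process is
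$$E^{\rm BB}_{e,r}=\sum_g\rho_g\exp\sum_{t\le r}\sum_m\Big[u_{g,m}(Y_{e,m,t}-\mu_0)-\psi_E(u_{g,m})(Y_{e,m,t}-\widehat Y_{e,m,t})^2\Big].$$
Let $\rho_0\in[0,1)$ be the weight on the zero stake. The published configuration has $\rho_0=1/41$.

Given processes $E_{f,r}$, $e$-Holm reports $e$ exactly when
$$\frac1{|I|}\sum_{f\in I}E_{f,r}\ge\frac1\alpha\quad\text{for every set }I\text{ of directions containing }e.\tag{1}$$
This is equivalent to the cutoff rule used by Gao et al. (Hartog and Lei, 2025, Theorem 4.2). In particular, $E_{e,r}\ge H/\alpha$ is sufficient and $E_{e,r}\ge1/\alpha$ is necessary.

## 4 Methodology

We construct TF-EDGE (Tangent-Factor $e$-processes for Directed Graph Evaluation) in three steps.

**Tangent Factors.** For a stake $\lambda\ge0$ and offsets $c\in[0,1]^M$, define
$$F(\lambda,c;Y)=\mathrm e^{-\lambda\mu_0}\prod_{m=1}^M(c_m+\lambda w_mY_m)\,\mathrm e^{1-c_m}.\tag{2}$$
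The map $x\mapsto(c_m+x)\mathrm e^{1-c_m}$ is a tangent line of $\mathrm e^x$, which explains the name. The block stakes $\lambda w_m$ may exceed one.

**Fitted Offsets.** For $t\ge1$, let $\widehat c_{e,m,t}(\lambda)$ be the least $c\in[0,1]$ such that
$$\frac1t\sum_{i\le t}\frac1{c+\lambda w_mY_{e,m,i}}\le1,\tag{3}$$
where $1/0=\infty$. This value maximizes the past log-growth of block $m$. We shrink the fitted bet toward the constant bet by $\eta_r=r^{-1/2}$:
$$F_{e,r}(\lambda)=F\big((1-\eta_r)\lambda,\ \eta_r\mathbf 1+(1-\eta_r)\widehat c_{e,\cdot,r-1}(\lambda);\ Y_{e,r}\big).\tag{4}$$
Since $\eta_1=1$, we have $F_{e,1}(\lambda)=1$, and no initial offsets are needed.

**Confidence Graph Construction.** For integers $j,k\ge1$, put $\lambda_{jk}=2M\mathrm e^{-j/k}$ and $\omega_{jk}=1/\{j(j+1)k(k+1)\}$. Define
$$E^{\rm fit}_{e,r}=\sum_{j,k}\omega_{jk}\prod_{t\le r}F_{e,t}(\lambda_{jk}),$$
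$$E^{\rm tan}_{e,r}=\sum_{g:\lambda_g>0}\frac{\rho_g}{1-\rho_0}\prod_{t\le r}F\Big(\frac{\lambda_g}{w_\star},\,(1-u_{g,m}\widehat Y_{e,m,t})_m;\,Y_{e,t}\Big).$$
The first process gives optimality, and the second retains the evidence of BB-EDGE. For a fixed $\gamma\in(0,1)$, TF-EDGE applies (1) to
$$E_{e,r}=\gamma E^{\rm tan}_{e,r}+(1-\gamma)E^{\rm fit}_{e,r}.\tag{5}$$

## 5 Theoretical Analysis

We treat validity first and speed second. All proofs are in Appendix A.

**Assumption 1.** For every $r$ and every null direction $e$, the conditional means $\nu_m=\mathbb E[Y_{e,m,r}\mid\mathcal F_{r-1}]$ satisfy
$$\sum_mw_m\nu_m\le\mu_0,\qquad \mathbb E\Big[\prod_{m\in I}Y_{e,m,r}\,\Big|\,\mathcal F_{r-1}\Big]\le\prod_{m\in I}\nu_m\quad\text{for all }I\subseteq\{1,\dots,M\}.$$

**Assumption 2.** The panels are i.i.d. with a law $P\in\mathcal P$.

Assumption 2 is the sampling model of Gao et al., and it implies Assumption 1. Assumption 1 also permits block means that depend on the history, and negatively associated blocks.

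**Theorem 1 (Validity and containment).**

(a) *Under Assumption 1, the process (5) is a nonnegative supermartingale for every null direction, and*
$$\mathbb P(\exists r\ge1:\ \mathcal E_r\text{ contains a null direction})\le\alpha.$$
*Outside this event, the graph $\bigcup_r\mathcal E_r$ is acyclic, and a path of length $d$ from $a$ to $b$ implies $\theta_a-\theta_b>d\tau$.*

(b) *On every sample path and at every $r$, $\mathcal E_r$ contains the BB-EDGE edge set of level $\alpha'$, where*
$$1/\alpha'=\rho_0+(1-\rho_0)/(\gamma\alpha).$$
*If $\rho_0>0$, the choice $\gamma=(1-\rho_0)/(1-\alpha\rho_0)$ gives $\alpha'=\alpha$. If $\rho_0=0$, then $\alpha'=\gamma\alpha$.*

The next result shows that restricting attention to the factors (2) loses no growth. This holds even against competitors that use item-level scores or the scores of other models.

**Proposition 1 (Log-optimality).** *Let $e$ be a true edge under $P\in\mathcal P$, let $K=K_e(P)$, and let $Y=Y_{e,1}$. Then*
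$$K=\max_{\lambda,c}\mathbb E_P\log F(\lambda,c;Y)\in(0,M].$$
*Some maximizer $F^*$ has stake $\lambda^*\in[2K,2M]$ and equals $dP/dQ^*$ for a null law $Q^*\in\mathcal P$. Hence $\mathbb E_P[F/F^*]\le1$ for every nonnegative panel statistic $F$ whose mean is at most one under all null laws.*

The optimal factor depends on $M$ unknown offsets. Our main result bounds the cost of learning them.

**Theorem 2 (Certification time).** *Suppose Assumption 2 holds. Let $e$ be a true edge, let $K=K_e(P)$, and put*
$$A=\log\frac{H}{(1-\gamma)\alpha},\qquad \Lambda=\log(1+2Mw_\star),\qquad J=\log\Big(\mathrm e+A+\log\frac MK\Big).$$
*There is a universal constant $C$ such that TF-EDGE satisfies*
$$\mathbb E_PT_e\le n_e+C\,(1+\sqrt{n_e}),\qquad n_e=\frac{A+C\Lambda J}{K}.\tag{6}$$

Here $Mw_\star$ is the ratio of the largest block size to the average block size, so $\Lambda=\log3$ for equal blocks. The term $J$ is an iterated logarithm of $HM/(\alpha K)$. No lower bound on gaps or variances is assumed. In particular, every true edge is certified almost surely.

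**Remark 1 (Finite mixtures).** Given a budget $R$, put $B=\mathrm e+A+\log(MR)$ and keep only the terms of $E^{\rm fit}$ with $k\le\lceil6B\rceil$ and $j\le kB$. Theorem 1 is unaffected. The bound (6) still holds whenever $K\ge1/R$, because its proof uses a single term from this range.

**Theorem 3 (Lower bounds).**

(a) *Every valid procedure has $\mathbb E_PT_e\ge\log(1/\alpha)/K_e(P)$, for every $P\in\mathcal P$ and every true edge $e$.*

(b) *Let $L=2$ and $\tau=0$. Let $n\ge2048$ be a multiple of $4$, and let $M$ be even. There are a level $\alpha$ and finitely many laws on $M$ singleton blocks, each with $\log(1/\alpha)/K_e(P)=n$, such that every valid procedure has*
$$\mathbb E_PT_e\ge n+\sqrt n/725$$
*under at least one of them. For these laws, $n_e\to n$ as $M\to\infty$ with $n$ and $\gamma$ fixed.*

Part (a) is the classical bound, and shows that the leading constant in (6) is exact. Part (b) shows that no procedure satisfies (6) with $o(\sqrt{n_e})$ in place of $\sqrt{n_e}$. First-order optimality also extends to the whole graph.

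**Corollary 1 (The full leaderboard).** *Fix $L$, and keep $\gamma$ bounded away from one. Consider any sequence of partitions, laws in $\mathcal P$ and levels. Let $K_{\min}$ be the least $K_e$ among true edges, and evaluate $J$ at $K_{\min}$. If $\Lambda J+K_{\min}=o(\log(1/\alpha))$, then TF-EDGE satisfies*
$$\mathbb E\max_{e\text{ true}}T_e=(1+o(1))\frac{\log(1/\alpha)}{K_{\min}},$$
*and no valid procedure is faster to first order.*

## 6 Comparison with BB-EDGE

We compare the two procedures analytically, with two models, singleton blocks, binary scores and $\tau=0$. Write $T^{\rm BB}$ and $T^{\rm TF}$ for their certification times for $a\to b$, and keep $\gamma$ bounded away from one.

**Proposition 2.**

(a) *Fix $\alpha$, let $M$ be large and even, and put $v=\lceil\log\log M\rceil$. Suppose that, in every replicate, only $a$ is correct on a fixed set of $M/2+v$ items and only $b$ is correct on the rest. Then $\mathbb ET^{\rm TF}=O(1)$. With the published initialization $\widehat Y_{e,m,1}=\mu_0$ and any grid and weights,*
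$$T^{\rm BB}\ge v^{-1}\sqrt{M\log(1/\alpha)/2}.$$

(b) *Fix $M$. Suppose $a$ is always correct and $b$ errs independently on each item with probability $0.01$. For every fixed grid, weights and prediction rule,*
$$\liminf_{\alpha\to0}\ \mathbb ET^{\rm BB}/\,\mathbb ET^{\rm TF}\ge3 .$$

The loss in (a) comes from treating item heterogeneity as noise in the first replicate. The loss in (b) comes from the empirical-Bernstein factor itself, and persists with oracle predictions.

## 7 Conclusion

TF-EDGE keeps the guarantee of BB-EDGE under weaker assumptions and retains its edges. It also certifies each true edge at the optimal first-order rate. Learning the block distributions costs $O(1+\sqrt n)$ additional replicates, and this order cannot be improved in the worst case.

**Limitation.** The universal constant in our proof is large, and we report no experiments. We do not claim that the terms $\log H$ and $\Lambda J$ in (6) are optimal. Theorem 3(b) uses graded scores, very small levels and laws that depend on $n$, so it does not exclude a smaller remainder at a fixed law. Monitoring takes place at completed replicates, as in BB-EDGE.

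## Appendix A. Proofs

We drop the index $e$ when the direction is fixed. The letter $C$ denotes a universal constant that may change between lines.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $Y\in[0,1]^M$ have mean $\nu$, and suppose $\mathbb E\prod_{m\in I}Y_m\le\prod_{m\in I}\nu_m$ for all $I$. Then*
$$\mathbb EF(\lambda,c;Y)\le\exp\{\lambda(w^\top\nu-\mu_0)\}.$$

*Proof.* The factor is a multilinear polynomial in $Y$ with nonnegative coefficients, so its mean is at most $F(\lambda,c;\nu)$. Now apply $z\le\mathrm e^{z-1}$ to each $z=c_m+\lambda w_m\nu_m$. ∎

*Part (a).* All stakes and offsets in (5) are predictable, and the offsets lie in $[0,1]$. Apply Lemma 1 conditionally on the past. For a null direction, it shows that each product is a nonnegative supermartingale starting at one. By monotone convergence, so is the mixture.

If there are null directions, the average of their processes is again such a supermartingale. By (1), it is at least $1/\alpha$ whenever a null direction is reported. Ville's inequality bounds the probability of this event by $\alpha$. Otherwise every reported edge has a gap above $\tau\ge0$, and summing gaps along a path gives the remaining claims.

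*Part (b).* We use the inequality $\exp\{ux-\psi_E(u)x^2\}\le1+ux$ for $u\in[0,1)$ and $|x|\le1$ (Fan et al., 2015; also proved in the appendix of Gao et al., 2026). With $x=Y-\widehat Y$ and $c=1-u\widehat Y$, it gives
$$\exp\{u(Y-\mu_0)-\psi_E(u)(Y-\widehat Y)^2\}\le(c+uY)\,\mathrm e^{1-c-u\mu_0}.$$
Multiplying over blocks and replicates and mixing over the grid yields
$$E^{\rm BB}_{e,r}\le\rho_0+(1-\rho_0)E^{\rm tan}_{e,r}\le\rho_0+(1-\rho_0)E_{e,r}/\gamma .$$
So if the BB-EDGE processes average at least $1/\alpha'$ over a set $I$, the processes (5) average at least $1/\alpha$ over $I$. Apply (1). ∎

### A.2 Proof of Proposition 1

For a bounded random variable $X\ge0$, let $c=c(X)$ be the least number in $[0,1]$ with $\mathbb E[1/(c+X)]\le1$. It exists by monotone convergence, since $c=1$ qualifies. Put
$$Z=c+X,\qquad s=1-\mathbb E[1/Z],\qquad \kappa=\mathbb E\log Z.\tag{7}$$
Then $Z>0$ almost surely, and $\kappa\ge s\ge0$ because $\log z\ge1-1/z$. If $c>0$, continuity gives $s=0$. Thus $cs=0$, and $\mathbb E[X/Z]=1-c$. The definition also gives $|c(X)-c(X')|\le\|X-X'\|_\infty$.

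For $\lambda>0$, apply (7) to $X=\lambda w_mY_m$, obtaining $c_m(\lambda)$, $Z_m$, $s_m$ and $\kappa_m(\lambda)$. Let $P_m$ be the law of all scores in block $m$. Let $o_m$ be a block outcome in which $a$ scores $0$ and $b$ scores $1$ on every item, so that $Y_m=0$ there. Define probability measures
$$Q_m^\lambda=Z_m^{-1}P_m+s_m\delta_{o_m},\qquad Q^\lambda=\bigotimes_mQ^\lambda_m\in\mathcal P.$$
Since $s_mZ_m(o_m)=s_mc_m=0$, we have $dP/dQ^\lambda=\prod_mZ_m$. The mean of $w^\top Y$ under $Q^\lambda$ is
$$\mu(\lambda)=\sum_mw_m\mathbb E_P[Y_m/Z_m]=\frac1\lambda\sum_m(1-c_m(\lambda)).$$
Consequently
$$F(\lambda,c(\lambda);Y)=\mathrm e^{\lambda(\mu(\lambda)-\mu_0)}\prod_mZ_m.\tag{8}$$

The function $\mu$ is continuous. As $\lambda\to0$, each $Z_m\to1$ uniformly, so $\mu(\lambda)\to\mathbb E_P[w^\top Y]>\mu_0$. Also $\mu(2M)\le1/2\le\mu_0$. Hence $\mu(\lambda^*)=\mu_0$ for some $\lambda^*\in(0,2M]$. The law $Q^*=Q^{\lambda^*}$ is null, and (8) shows that $F^*=F(\lambda^*,c(\lambda^*);Y)$ equals $dP/dQ^*$.

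For any null $Q\in\mathcal P$ and any factor $F$ of the form (2), Jensen's inequality and Lemma 1 give
$$\mathbb E_P\log F\le\mathrm{KL}(P\|Q).$$
Equality holds for $(F^*,Q^*)$. This proves the formula for $K$, and $K>0$ because $P\ne Q^*$.

Pointwise, $\log F^*\le\lambda^*(w^\top Y-\mu_0)\le\lambda^*/2$, so $2K\le\lambda^*\le2M$. Finally, $\mathbb E_P[F/F^*]\le\mathbb E_{Q^*}F$ for every $F\ge0$. ∎

We also need stakes slightly below $\lambda^*$. Let $G(\lambda)=\mathbb E_P\log F(\lambda,c(\lambda);Y)$.

**Lemma 2.** *If $0<\lambda<\lambda^*$, then $G(\lambda)\ge(\lambda/\lambda^*)K$ and $\sum_m\kappa_m(\lambda)\le K$.*

*Proof.* For any $(\lambda',c')$, Jensen's inequality and Lemma 1 under $Q^\lambda$ give
$$\mathbb E_P\log F(\lambda',c';Y)\le\sum_m\kappa_m(\lambda)+\lambda'(\mu(\lambda)-\mu_0).\tag{9}$$
By (8), the right side equals $G(\lambda)$ when $\lambda'=\lambda$.

Take $\lambda'=\lambda$, $\beta=\lambda/\lambda^*$ and $c'=(1-\beta)\mathbf 1+\beta c(\lambda^*)$. Writing $Z_m^*$ for $Z_m$ at $\lambda^*$, we have
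$$F(\lambda,c';Y)=\prod_m(1-\beta+\beta Z_m^*)\ge(F^*)^\beta.$$
This proves the first claim.

Next take $(\lambda',c')=(\lambda^*,c(\lambda^*))$. Then (9) reads $K\le G(\lambda)+(\lambda^*-\lambda)(\mu(\lambda)-\mu_0)$. Since $G(\lambda)\le K$, it follows that $\mu(\lambda)\ge\mu_0$. Now (8) gives $\sum_m\kappa_m(\lambda)\le G(\lambda)\le K$. ∎

### A.3 The cost of learning one offset

**Lemma 3.** *Let $X_1,X_2,\dots$ be adapted, bounded, nonnegative and identically distributed, with $X_r$ independent of $\mathcal F_{r-1}$. Define $c$ and $\kappa$ by (7), and let $\widehat c_t$ be the offset (3) computed from $X_1,\dots,X_t$. Put $\bar\eta_r=1-\eta_r$, $R_1=0$ and, for $r\ge2$,*
$$R_r=\bar\eta_r(\kappa+1-c)-\mathbb E\big[\log\{\eta_r+\bar\eta_r(\widehat c_{r-1}+X_r)\}+\bar\eta_r(1-\widehat c_{r-1})\,\big|\,\mathcal F_{r-1}\big].$$
*Then every bounded stopping time $T\ge1$ satisfies*
$$\mathbb E\sum_{r\le T}R_r\le C\kappa\sqrt{\mathbb ET}.$$

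The bound has no additive constant, which is what allows us to sum it over blocks.

*Proof.* Let $Z_i=c+X_i$ and $\zeta_i=1/Z_i-1>-1$, and write $Z,\zeta$ for a generic copy. Then $\mathbb E\zeta=-s$. Set
$$V=s+\mathbb E\min(\zeta^2,|\zeta|).$$
For $x>-1$ we have $x-\log(1+x)\ge\frac14\min(x^2,|x|)$. Since $\kappa=s+\mathbb E[\zeta-\log(1+\zeta)]$, it follows that $V\le4\kappa$.

Fix $r\ge2$. Write $t=r-1$, $\eta=\eta_r$, $\bar\eta=1-\eta$ and $d=\widehat c_t-c\in[-1,1]$. Let $\operatorname{av}$ denote the average over $i\le t$.

*Step 1: an absolute bound on $d$.* The concave function $y\mapsto\operatorname{av}\log(Z_i+y)-y$ on $[-c,1-c]$ is maximized at $d$. So if $y$ lies between $0$ and $d$, then
$$\prod_{i\le t}(1+y/Z_i)\ge\mathrm e^{ty}.$$
For fixed $y\in[-c,1-c]$, these factors are independent and nonnegative, with mean at most $1+y$. When $y<0$, this uses that $c>0$ forces $s=0$. By Markov's inequality, the displayed event has probability at most $((1+y)\mathrm e^{-y})^t\le\mathrm e^{-ty^2/4}$.

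Therefore $\mathbb P(td^2\ge z)\le2\mathrm e^{-z/4}$. Integrating gives $\mathbb E(td^2)^4\le12288<11^4$, and so
$$\|d^2\|_4\le11/t\le22\eta^2.\tag{10}$$

*Step 2: pathwise bounds on $d$.* Define
$$U_1=\operatorname{av}\min(\zeta_i,2/\eta)-\mathbb E\min(\zeta,2/\eta),$$
$$U_2=\operatorname{av}\min(\zeta_i,1)-\mathbb E\min(\zeta,1),\qquad W=\operatorname{av}(\zeta_i-1)_+ .$$
We claim that
$$d^2\le U_1^2+2\eta W\quad\text{if }d>0,\qquad d^2\le4U_2^2+4V|d|\quad\text{if }d<0.\tag{11}$$

Suppose $d>0$. Then $\widehat c_t>0$, so $\operatorname{av}1/(Z_i+d)=1$. With $\beta=d/(1+d)$, this rearranges to
$$\operatorname{av}\frac{\zeta_i}{1+\beta\zeta_i}=d(1+d).$$
Each summand is at most $\min(\zeta_i,1/\beta)$, so $d\le\operatorname{av}\min(\zeta_i,2/d)$. Note that $\mathbb E\min(\zeta,2/\eta)\le\mathbb E\zeta\le0$. If $d\ge\eta$, we obtain $d\le U_1$. If $d<\eta$, we obtain $d\le\operatorname{av}\zeta_i\le U_1+W$, and hence
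$$d^2\le dU_1+\eta W\le\tfrac12d^2+\tfrac12U_1^2+\eta W.$$
Both cases give the first claim.

Suppose $d=-x<0$. Then $s=0$, and the numbers $y_i=1/(Z_i-x)$ average at most one. We have $1/Z_i=y_i/(1+xy_i)$, which is a concave increasing function of $y_i$. Jensen's inequality gives $\operatorname{av}\zeta_i\le1/(1+x)-1\le-x/2$. On the other hand,
$$\operatorname{av}\zeta_i\ge U_2-\mathbb E(\zeta-1)_+\ge U_2-V.$$
Thus $x^2\le2x|U_2|+2Vx\le\frac12x^2+2U_2^2+2Vx$, which gives the second claim.

*Step 3: the loss caused by $d$.* In this step $d$ is held fixed, and expectations are over a fresh $Z$. Put $Z'=\eta+\bar\eta Z$. Then $Z'+\bar\eta d\ge\eta$ and $\log Z'\ge\bar\eta\log Z$. The inequality $-\log(1+y)\le-y+y^2/(1+y)$ gives
$$R_r\le\mathbb E\Big[\bar\eta d-\log\Big(1+\frac{\bar\eta d}{Z'}\Big)\Big]\le\bar\eta d\,\mathbb E\Big[1-\frac1{Z'}\Big]+d^2\,\mathbb E\frac1{Z'(Z'+\bar\eta d)}.\tag{12}$$

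For the first term, use the identity
$$1-\frac1{Z'}=-\bar\eta\zeta+\frac{\bar\eta\eta\zeta^2}{1+\eta\zeta}.$$
The last fraction lies in $[0,\min(\zeta^2,|\zeta|)]$. Indeed, $1+\eta\zeta\ge\bar\eta$ always, and $1+\eta\zeta\ge\eta\zeta$. So $0\le\mathbb E[1-1/Z']\le V$, and the first term of (12) is at most $V|d|$.

For the second term, split at $Z=1/2$.

- If $Z<1/2$, then $\zeta>1$ and $Z'\ge Z$. The integrand is at most $(1+\zeta)/\eta\le2\zeta/\eta$, so this part contributes at most $2Vd^2/\eta$.
- If $Z\ge1/2$, then $Z'\ge1/2$. For $d\ge0$, the integrand is at most $4$. For $d<0$, it equals $Z'^{-2}\{1+\bar\eta|d|/(Z'+\bar\eta d)\}$, which is at most $4(1+|d|/\eta)$.

By (11), the part with $Z\ge1/2$ contributes at most $4U_1^2+8\eta W$ when $d>0$. When $d<0$, it contributes at most $32U_2^2/\eta+16V|d|+16Vd^2/\eta$, and the first term of (12) is nonpositive. Using $2|d|\le\eta+d^2/\eta$, we obtain in all cases
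$$R_r\le4U_1^2+8\eta W+32U_2^2/\eta+8V\eta+26Vd^2/\eta.\tag{13}$$

*Step 4: stopping.* Let $p_r=\min(1,\mathbb ET/r)$. Then $\mathbb P(T\ge r)\le p_r$ and $\mathbb E(T\wedge t)\le rp_r$. On $\{T\ge r\}$, the sums defining $U_1$, $U_2$ and $W$ equal the same sums stopped at $T\wedge t$.

The centered summands of $U_1$ and $U_2$ have variances at most $2V/\eta$ and $V$, respectively. The summands of $W$ have mean at most $V$. Wald's first and second identities, with $r/t\le2$ and $r/t^2\le4\eta^2$, give
$$\mathbb E[U_1^2;T\ge r]\le8V\eta p_r,\qquad \mathbb E[U_2^2;T\ge r]\le4V\eta^2p_r,\qquad \mathbb E[W;T\ge r]\le2Vp_r.$$
Hölder's inequality and (10) give $\mathbb E[d^2;T\ge r]\le22\eta^2p_r^{3/4}$. Substituting in (13),
$$\mathbb E[R_r;T\ge r]\le756\,V r^{-1/2}p_r^{3/4}.$$
Finally,
$$\sum_{r\ge1}r^{-1/2}p_r^{3/4}\le\int_0^\infty x^{-1/2}\min(1,\mathbb ET/x)^{3/4}\,dx=6\sqrt{\mathbb ET}.$$
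Since $V\le4\kappa$, the lemma follows. ∎

### A.4 Proof of Theorem 2

*Step 1: one component suffices.* Let $k=\lceil6\mathrm e^J\rceil$, and let $j\ge1$ be the least integer with $\lambda:=\lambda_{jk}<\lambda^*$. Since $2K\le\lambda^*\le2M$,
$$\lambda/\lambda^*\ge \mathrm e^{-1/k}\ge1-1/k,\qquad j\le1+k\log(M/K)\le k\mathrm e^J.$$
Hence $y:=A+\log(1/\omega_{jk})\le A+CJ$.

Let $\ell_r=\log F_{e,r}(\lambda)$, and let $T'$ be the first $r$ with $\sum_{t\le r}\ell_t\ge y$. At that time $E_{e,r}\ge H/\alpha$, so $T_e\le T'$. Fix an integer $r_0\ge1$ and put $T=T'\wedge r_0$. Then
$$\sum_{r\le T}\ell_r\le y+\ell_T.\tag{14}$$

*Step 2: drift.* Let $D_r=K-\mathbb E[\ell_r\mid\mathcal F_{r-1}]$. Let $R_{m,r}$ be the loss in Lemma 3 for $X_r=\lambda w_mY_{m,r}$. By (4) and Lemma 2,
$$D_r=K-\bar\eta_rG(\lambda)+\sum_mR_{m,r}\le\frac Kk+\eta_rK+\sum_mR_{m,r}.$$
We have $\sum_{r\le T}\eta_r\le2\sqrt T$ and $\sum_m\kappa_m(\lambda)\le K$. Lemma 3 therefore gives
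$$\mathcal D:=\mathbb E\sum_{r\le T}D_r\le\frac{K\,\mathbb ET}k+CK\sqrt{\mathbb ET}.\tag{15}$$
The left side of (14) has expectation $K\,\mathbb ET-\mathcal D$.

*Step 3: the last increment.* Let $\varphi(x)=\mathrm e^x-1-x\ge0$. Since $\mathrm e^x\ge2x$, we have $x\le1+\varphi(x)$ and $\mathrm e^x\le2+2\varphi(x)$. Write $\ell_r=\ell^*_r+\xi_r$, where $\ell^*_r$ is $\log F^*$ evaluated on replicate $r$.

By Proposition 1, $\mathbb E[\mathrm e^{\xi_r}\mid\mathcal F_{r-1}]\le1$. Hence $\mathbb E[\varphi(\xi_r)\mid\mathcal F_{r-1}]\le D_r$, and
$$\mathbb E\xi_T\le1+\mathbb E\sum_{r\le T}\varphi(\xi_r)\le1+\mathcal D.\tag{16}$$

Next, $\ell_r^*$ is a sum of independent variables $z_m=\log Z_m^*\le\Lambda$, whose means $\kappa_m^*$ sum to $K$. Note that $\Lambda\ge\log3>1$. We have $\varphi(-z)\ge z^2/2$ for $z\le0$, and $\varphi(-z)\ge z^2/(2+z)$ for $z\ge0$. Thus $z^2\le3\Lambda\varphi(-z)$ for $z\le\Lambda$. Since $\mathbb E[1/Z_m^*]\le1$ gives $\mathbb E\varphi(-z_m)\le\kappa_m^*$, we obtain
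$$\mathbb Ez_m^2\le3\Lambda\kappa_m^*.\tag{17}$$

As $\varphi(x)\le x^2$ for $x\le1$, it follows that $\mathbb E\,\mathrm e^{z_m/\Lambda}\le1+4\kappa^*_m/\Lambda$. By independence,
$$\mathbb E\varphi(\ell_r^*/\Lambda)\le\mathrm e^{4K/\Lambda}-1\le(4K/\Lambda)\,\mathrm e^{4K/\Lambda}.$$
Now $\exp(\ell^*_T/\Lambda)\le2+2\sum_{r\le T}\varphi(\ell_r^*/\Lambda)$. Jensen's inequality and Wald's identity give
$$\mathbb E\ell_T^*\le4K+\Lambda\log\Big(2+\frac{8K\,\mathbb ET}\Lambda\Big)\le4K+\Lambda\log(8k)+\frac{K\,\mathbb ET}k.\tag{18}$$
The last step bounds the logarithm by its tangent at $8k$.

*Step 4: conclusion.* Combine (14), (15), (16) and (18), and use $\mathbb ET\ge1$:
$$(1-3/k)\,K\,\mathbb ET\le A+C\Lambda J+CK\sqrt{\mathbb ET}.$$
Here $(1-3/k)^{-1}\le1+\mathrm e^{-J}$ and $A\mathrm e^{-J}\le1$. After enlarging $C$, we get $\mathbb ET\le n_e+C\sqrt{\mathbb ET}$. Thus $\sqrt{\mathbb ET}\le C+\sqrt{n_e}$, and
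$$\mathbb ET\le n_e+C\sqrt{n_e}+C^2.$$
Let $r_0\to\infty$ and enlarge $C$ once more. ∎

### A.5 Proof of Theorem 3

Write $T=T_e$. We may assume that the expectations to be bounded are finite.

*Part (a).* The direction is null under $Q^*$. A change of measure, Jensen's inequality and Wald's identity give
$$\alpha\ge Q^*(T<\infty)\ge\mathbb E_P\exp\Big(-\sum_{r\le T}\ell_r^*\Big)\ge\exp(-K\,\mathbb E_PT).$$

*Part (b).* The construction hides which items occasionally fail. Put
$$h=M/2,\qquad \epsilon=8/n,\qquad q=8\sqrt\epsilon\le\tfrac12,\qquad y=\frac1{2(1-q)}\le1.$$
Each item has an outcome $Y\in\{0,y\}$, with scores $S^{(a)}=Y$ and $S^{(b)}=1-Y$. Items are independent.

Under $Q$, every item equals $0$ with probability $q$. Its mean is $1/2$, so $Q$ is null.

For the alternatives, group the items into $h$ pairs, and let $\sigma\in\{1,2\}^h$ select one *risky* item in each pair. Under $P_\sigma$, a risky item equals $0$ with probability $\epsilon<q$, and its partner always equals $y$. The edge is true under each $P_\sigma$. By symmetry, $K=K_e(P_\sigma)$ and $D=\mathrm{KL}(P_\sigma\|Q)$ do not depend on $\sigma$. Set $\alpha=\mathrm e^{-nK}$.

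*The law $Q$ is almost least favorable.* We have
$$\frac Dh=\log\frac1{1-q}+\epsilon\log\frac\epsilon q+(1-\epsilon)\log\frac{1-\epsilon}{1-q}\in[q,4q].$$
In (2), take $\lambda=2M$, with offset $c=\epsilon/q$ on risky items and offset $0$ elsewhere. Proposition 1 gives
$$\frac Kh\ge\log\frac1{1-q}+\epsilon\log c+(1-\epsilon)\log\Big(c+\frac1{1-q}\Big)-c.$$
Subtracting, and using $cq=\epsilon$,
$$0\le\frac{D-K}h\le c-(1-\epsilon)\log\Big(1+\frac c{1-\epsilon}\Big)\le c^2=\frac1{8n}.\tag{19}$$
In particular, $K\ge3D/4$ and $nK\ge3nq/4\ge768$.

*The cost of not knowing $\sigma$.* Draw $\sigma$ uniformly once, and let $\bar P$ and $\bar{\mathbb E}$ refer to the resulting law of the whole sequence. Let $B_r$ count the pairs in which a zero has appeared by replicate $r$.

In a pair with no zero, both choices of risky item have the same likelihood. In a pair with a zero, the wrong choice has likelihood zero. So, on $\mathcal F_r$ and almost surely under $P_\sigma$,
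$$\frac{d\bar P}{dQ}=2^{-B_r}\frac{dP_\sigma}{dQ}.$$
The argument of part (a), applied to $\bar P$ and $Q$, now gives
$$nK\le D\,\bar{\mathbb E}T-(\log2)\,\bar{\mathbb E}B_T.\tag{20}$$

Let $r_0=n/4$. Since $Q(T\le r_0)\le\alpha$, the data-processing inequality and the convexity of relative entropy give
$$\bar P(T\le r_0)\,nK-\log2\le r_0D\le nK/3.$$
Thus $\bar P(T\le r_0)\le1/2$. A given pair has no zero by $r_0$ with probability $(1-\epsilon)^{r_0}\le\mathrm e^{-2}$. Therefore
$$(\log2)\,\bar{\mathbb E}B_T\ge(\log2)(\tfrac12-\mathrm e^{-2})h\ge h/4.$$
By (19) and (20), $D(\bar{\mathbb E}T-n)\ge h/4-h/8$. Since $D\le4hq$,
$$\bar{\mathbb E}T-n\ge\frac1{32q}\ge\frac{\sqrt n}{725}.$$
Some $\sigma$ attains at least this average.

Finally, fix $n$ and let $M\to\infty$. Then $3Mq/8\le K\le2Mq$, $A=nK+O(1)$, $\Lambda=\log3$ and $J=O(\log M)$. Hence $n_e\to n$. ∎

### A.6 Proof of Corollary 1

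The lower bound is Theorem 3(a). For the upper bound, put $x=\log(1/\alpha)$ and $n^*=x/K_{\min}$. Both tend to infinity. Theorem 2 gives $\mathbb ET_e\le x/K_e+o(n^*)$ for every true edge.

Fix $\epsilon\in(0,1)$ and let $r_e=(1-\epsilon)x/K_e\le n^*$. By (17), $\operatorname{Var}(\ell_r^*)\le3\Lambda K_e$. A change of measure to $Q^*$ and Chebyshev's inequality give
$$\mathbb P(T_e\le r_e)\le\alpha\,\mathrm e^{(1-\epsilon/2)x}+\mathbb P\Big(\sum_{r\le r_e}\ell^*_r>(1-\epsilon/2)x\Big)\le\mathrm e^{-\epsilon x/2}+\frac{12\Lambda}{\epsilon^2x}\to0.$$
Hence
$$\mathbb E(T_e-r_e)_+\le\mathbb ET_e-r_e+r_e\,\mathbb P(T_e\le r_e)\le(\epsilon+o(1))\,n^*.$$
Summing over at most $H$ edges gives $\mathbb E\max_eT_e\le n^*+H(\epsilon+o(1))n^*$. Let $\epsilon\to0$. ∎

### A.7 Proof of Proposition 2

*Part (a).* In (2), take $\lambda=M+2v$, with offset $0$ where $Y_m=1$ and offset $1$ where $Y_m=0$. Proposition 1 gives
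$$K\ge(M/2+v)\log(1+2v/M)\ge v.$$
Since $J=O(v)$, we have $n_e=O(1)$, and Theorem 2 applies.

For BB-EDGE, keep only the penalty from the first replicate and use $\psi_E(u)\ge u^2/2$. The logarithm of each grid component is then at most
$$r\lambda_gv-\lambda_g^2M/8\le2r^2v^2/M.$$
Certification requires $E^{\rm BB}_{e,r}\ge1/\alpha$, which gives the stated bound.

*Part (b).* With $q=0.01$, each $Y_m$ equals $1$ with probability $q$ and $1/2$ otherwise. Taking $\lambda=2M$ and $c=0$ gives $K\ge Mq\log2$. By Theorem 2,
$$\limsup_{\alpha\to0}\frac{\mathbb ET^{\rm TF}}{\log(1/\alpha)}\le\frac1{Mq\log2}.$$

Any prediction has conditional squared error at least $q(1-q)/4$. Also $\sup_{0\le u<1}\{ux-\psi_E(u)\}=x-\log(1+x)$ for $x\ge0$. So every BB-EDGE component has conditional expected log-increment at most
$$Mq\Big[\frac12-\frac{1-q}4\log\Big(1+\frac2{1-q}\Big)\Big]<0.227\,Mq.$$
The increments are bounded and the grid is finite. The martingale strong law therefore gives $\limsup_r r^{-1}\log E^{\rm BB}_{e,r}\le0.227Mq$ almost surely.

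As $\alpha\to0$, $T^{\rm BB}\to\infty$, and hence $\liminf T^{\rm BB}/\log(1/\alpha)\ge1/(0.227Mq)$ almost surely. Fatou's lemma and $(\log2)/0.227>3$ complete the proof. ∎
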